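# Variable selection with censored data: the minimax rate and a conditional polynomial-time barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated failure time model is studied with $p=\lfloor n^\gamma\rfloor$ covariates, $0<\gamma<1$, under conditionally independent censoring that may depend on all of them. The covariates are sub-Gaussian and well conditioned. The errors have an exponential left tail and a bounded density that is Hölder of order $\alpha\in[0,1]$. The censoring time has a bounded conditional density, and a positivity condition holds.

Up to factors $n^{o(1)}$, we determine how accurately one coefficient can be estimated and how small the coefficients can be for consistent selection. The minimax answer is $n^{-1/2}+(p/n)^{3/2}$ for every $\alpha$. The Gehan linear program attains $n^{-1/2}+(p/n)^{(1+\alpha)/2}$. If the continuous learning with errors problem is hard, no polynomial-time procedure does better.

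For Lipschitz densities, the root-$n$ rate therefore extends to about $n^{2/3}$ covariates in principle and, under this hypothesis, to only about $n^{1/2}$ in polynomial time.

**Keywords** Accelerated failure time model; Computational lower bound; Gehan-type loss function; Learning with errors; Minimax rate; Variable selection

## 1 Introduction

The accelerated failure time model is the linear model of survival analysis. It states that

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb R^p$ and the errors have a common unknown law. With censoring times $C_i\in(0,\infty]$, one observes independent copies of $X_i$, $\tilde T_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. Write $e_i(\beta)=\log\tilde T_i-\beta^TX_i$. The Gehan loss and its subgradient are

$$L_G(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i\{e_j(\beta)-e_i(\beta)\}^+,$$

$$U_G(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i(X_i-X_j)1\{e_i(\beta)\le e_j(\beta)\}.$$

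The loss is convex and is minimized by linear programming (Fygenson and Ritov 1994; Jin et al. 2003). Its large sample theory goes back to Tsiatis (1990) and Ying (1993).

Xu, Leng and Ying (2010) added a weighted $\ell_1$ penalty to $L_G$. For fixed $p$ they obtained the oracle properties from a linear program, with no model for the errors or the censoring. Related procedures are due to Johnson (2008), Cai et al. (2009) and Seon et al. (2026), and Okuno et al. (2026) developed debiased rank inference for a partially linear model. Xu et al. also found that selection deteriorates when the coefficients are small. This raises two questions. How small a coefficient can be selected when there are many covariates? And does the convenience of linear programming cost accuracy?

Without censoring, least squares estimates each coefficient at the rate $n^{-1/2}$ for every $p=o(n)$, provided the errors have finite variance. We show that censoring changes this, and that the answer depends on the computing time allowed. For $p=\lfloor n^\gamma\rfloor$ and under conditions (C1)–(C3) of Sect. 2, the rates are as follows, up to factors $n^{o(1)}$.

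| Procedures | Error of one coefficient, and smallest selectable coefficient | Root-$n$ range |
|---|---|---|
| All | $r_*=n^{-1/2}+(p/n)^{3/2}$ | $\gamma\le2/3$ |
| Polynomial time, under hypothesis (L) of Sect. 3 | $r_\alpha=n^{-1/2}+(p/n)^{(1+\alpha)/2}$ | $\gamma\le\alpha/(1+\alpha)$ |

The second rate is attained by the Gehan estimator. Under (L), the linear program is thus rate optimal among polynomial-time methods, although it is not minimax. Smoothness of order $\alpha\le1$ has no effect on the minimax rate, but it determines the polynomial-time rate. For bounded densities and $p=n^{2/3}$, the two rates are $n^{-1/2}$ and $n^{-1/6}$.

Conditions such as $p^2=o(n)$ are familiar in increasing-dimension theory (Portnoy 1988; He and Shao 2000), and Fan et al. (2020) studied rank correlation estimators in that setting. Such results concern particular estimators. Lin et al. (2024) showed that the jackknife relaxes the condition to $p^{3/2}=o(n)$, up to logarithms, for three times differentiable estimating functions. Under (L), no efficient correction can do this uniformly over our class. Computational gaps have been studied for data missing not at random (Verchand et al. 2026). Here the censoring is ignorable and the model is correctly specified.

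The lower bounds rest on the following mechanism. A linear predictor can be learned only to accuracy about $(p/n)^{1/2}$, and the part that is not learned acts as a frailty. Suppose the failure and censoring hazards both oscillate on a slightly finer scale. To an observer who cannot find the phase, the censoring is then dependent. By the nonidentifiability of competing risks (Tsiatis 1975), this dependence can conceal a treatment effect. Finding the phase of a strong oscillation is a lattice problem, and finding that of a weak one is statistically impossible.

Section 2 gives the conditions and the result for the Gehan estimator. Section 3 contains the computational lower bound, and Sect. 4 establishes the minimax rate. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 The Gehan estimator with many covariates

Fix $\gamma\in(0,1)$, $\alpha\in[0,1]$ and a constant $K$, and let $p=\lfloor n^\gamma\rfloor$. Let $\mathcal P_\alpha$ be the class of laws, with arbitrary $\beta_0$, that satisfy the following conditions.

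**(C1)** $EX=0$, the eigenvalues of $EXX^T$ are at least $1/K$, and $E\exp\{(v^TX)^2/K^2\}\le2$ for every unit vector $v$.

**(C2)** $\varepsilon_i$ is independent of $(X_i,C_i)$. Its density satisfies $f\le K$, $|f(s)-f(t)|\le K|s-t|^\alpha$, and $f\ge1/K$ on $[0,5]$. Moreover, $P(\varepsilon\le-t)\le Ke^{-t/K}$ for $t\ge0$.

**(C3)** $G(t\mid x)=P(\log C_i-\beta_0^TX_i\ge t\mid X_i=x)$ is $K$-Lipschitz in $t$, and $G(5\mid x)\ge1/K$ for all $x$.

The interval $[0,5]$ fixes a location and a scale. The Hölder condition is void for $\alpha=0$, so $\mathcal P_\alpha\subset\mathcal P_0$. For $\alpha=1$, the smoothness requirements correspond to the bounded density derivative and the bounded censoring densities in Ying (1993). Let $\mathcal P_\alpha(\theta)$ be the subclass in which every nonzero coefficient has absolute value at least $\theta$.

Write $S$ for the survival function of $\varepsilon$, $L=\log n$, and $|\cdot|$ for the Euclidean norm. The notation $\xi\lesssim a$ means that $|\xi|\le L^{\nu}a$ for an absolute constant $\nu$, with probability $1-O(n^{-k})$ for every fixed $k$, uniformly over the class. Such events are called overwhelmingly probable. The generic constants $c,C>0$ may depend on $K,\alpha,\gamma$, and $n$ is assumed large.

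**Theorem 1 (Gehan estimator).** *Over $\mathcal P_\alpha$, every minimizer $\hat\beta_G$ of $L_G$ satisfies $|\hat\beta_G-\beta_0|\lesssim(p/n)^{1/2}$ and*

$$|\hat\beta_G-\beta_0+A^{-1}U_G(\beta_0)|\lesssim(p/n)^{(1+\alpha)/2},$$

*where $A$ is a nonrandom matrix with eigenvalues in $[c,C]$. Consequently $|\hat\beta_G-\beta_0|_\infty\lesssim r_\alpha$.*

**Remark 1.** Let $\theta=L^\nu r_\alpha$ with $\nu$ large enough. Retaining the variables with $|\hat\beta_{G,j}|>\theta/2$ selects the true model consistently, uniformly over $\mathcal P_\alpha(\theta)$. Refitting on these variables gives the oracle Gehan estimator with probability tending to one. The refit minimizes the criterion of Xu et al. (2010) with penalties zero and infinity.

## 3 Limits of polynomial-time computation

Algorithms may be randomized and may receive polynomial-length advice that depends on the problem size. Real numbers are handled to polynomially many bits. We use the following hypothesis on the continuous learning with errors problem.

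**(L)** For a fixed $k$, consider $d^k$ pairs $(a_i,z_i)$ with independent $a_i\sim N(0,I_d)$. In the planted case,

$$z_i=s^Ta_i+\zeta_i \pmod{2\pi},$$

where $s$ is uniform on the sphere of radius $6\sqrt d$ and the $\zeta_i$ are independent $N(0,d^{-2k})$. In the null case, the $z_i$ are independent and uniform. For every $k$ and every polynomial-time test, the difference between the two acceptance probabilities tends to zero as $d\to\infty$.

Bruna et al. (2021) introduced this problem. For parameters in this range, they gave a quantum reduction to it from approximating worst-case lattice problems within polynomial factors. Gupte et al. (2022) related it to the standard learning with errors assumption of cryptography. Song et al. (2021) used it to show that periodic single-index models are hard to learn.

**Theorem 2 (Polynomial-time lower bound).** *Assume (L), and let $K$ exceed a sufficiently large absolute constant. Fix $\kappa>0$ and put $\theta=n^{-\kappa}r_\alpha$. Every polynomial-time estimator $\hat\beta_1$ of the first coefficient, and every polynomial-time selector $\hat{\mathcal S}$, satisfy*

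$$\liminf_{n\to\infty}\ \sup_{\mathcal P_\alpha}P(|\hat\beta_1-\beta_{01}|\ge\theta/2)\ge\tfrac12,
\qquad
\liminf_{n\to\infty}\ \sup_{\mathcal P_\alpha(\theta)}P(\hat{\mathcal S}\ne\{j:\beta_{0j}\ne0\})\ge\tfrac12. \tag{1}$$

**Remark 2.** In the proof, the first covariate is a randomized treatment indicator and the others are independent standard normal. Under one hypothesis, the data follow a Weibull regression with no treatment effect. Under the other, the effect is $\theta$ and the error density is within $o(1)$ of the extreme value density in the Hölder norm of order $\alpha$. If the failure times were observed, least squares would separate the two whenever $\sqrt n\,\theta\to\infty$.

## 4 The minimax rate

The results of this section do not use (L).

**Theorem 3 (Minimax lower bound).** *Let $K$ exceed a sufficiently large absolute constant, fix $\kappa>0$, and put $\theta=n^{-\kappa}r_*$. Then (1) holds with $\alpha=1$, and hence with every $\alpha\in[0,1]$, for all estimators and selectors.*

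We now construct an estimator that attains $r_*$ on $\mathcal P_0$. It is not a polynomial-time procedure. Put

$$R=\max\{(p/n)^{1/2},n^{-1/4}\},\qquad W=[-L^2,1],\qquad \mathcal Z=n^{-3}\mathbb Z^p.$$

Fix a smooth nonincreasing $\chi_0$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $\chi(t)=\chi_0(t)\{1-\chi_0(t+L^2)\}$. Let $k_b$ be the $N(0,b^2)$ density. Finally, take a sufficiently large absolute constant $\nu_0$ and set $\rho=L^{\nu_0+2}R$ and $\eta=R^2$.

The sample is split into twelve equal parts. Only constants are affected, so we write $n$ for the size of each part. On exceptional events where a step is undefined, the estimator is set to zero.

### 4.1 A balanced score

Suppose a pilot value $\tilde\beta$ is given, and take two fresh parts of the sample.

From the first, compute the Nelson–Aalen estimator $\hat\Lambda$ of the residuals $e_i(\tilde\beta)$, stopped at $t=2$, and $\hat\Sigma=n^{-1}\sum X_iX_i^T$. Define

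$$w(x)=\hat\Sigma^{-1}x,\qquad \hat\lambda=k_\rho*d\hat\Lambda,\qquad \hat a_1=\int\chi''\hat\Lambda,\qquad \hat a_2=-\int\chi'''\hat\Lambda .$$

In the second, let $N_i(t)=\Delta_i1\{e_i(\tilde\beta)\le t\}$ and $Y_i(t)=1\{e_i(\tilde\beta)\ge t\}$. For weight functions $H_i(t)$, define

$$D=\frac1n\sum_iw(X_i)\int H_i\,(dN_i-Y_i\,d\hat\Lambda),
\qquad
B(\phi)=\frac1n\sum_i\int(H_iY_i-\chi)\,d\phi(\cdot,X_i).$$

Inverse probability weights $H_i=\chi/E(Y_i\mid X_i)$ would center every imbalance $B(\phi)$. They cannot be estimated, since (C3) imposes no regularity in $x$. Instead, each $H_i$ is chosen from $X_i$ and the preceding subjects so that exponentially many imbalances stay small. The rule is given in Proposition 2 and the paragraph after it. Its aim resembles that of Hirshberg and Wager (2021), and its method is the approachability argument of Blackwell (1956).

### 4.2 The estimator

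**Step 1.** With a Gehan pilot, compute $\check\beta=\hat\beta_G-D/\hat a_1$. Do this three times on disjoint data, obtaining $\check\beta_1,\check\beta_2,\check\beta_3$.

**Step 2.** Let $\mathcal G$ be a smallest $n^{-2}$-net, in both the uniform and the $L_2$ norm, chosen within the set

$$\{k_\eta*k_\eta*\phi:\ 0\le\phi\le L,\ \phi=0\text{ outside }[-L^2,4]\}.$$

For a pair of subjects, $g\in\mathcal G$ and $v\in\mathcal Z$ with $|v|\le1$, put

$$g_v(t)=g(t+v^TX_1)-g(t+v^TX_2),\qquad \Pi=\int g_v^2,$$

$$\Xi=\Delta_1\chi_0\{e_1(\beta)-3\}\,1\{e_1(\beta)\le e_2(\beta)\}\,g_v\{e_1(\beta)\}.$$

Average $\Xi-\Pi/L$ over disjoint pairs from a fresh part, and let $Q(\beta)$ be the maximum of this average over $(g,v)$. Let $\tilde\beta$ minimize $Q$ over the candidates

$$\{\beta\in\mathcal Z:\ |\beta-\check\beta_1|\le L^{\nu_0}R,\ |\beta-\check\beta_1|_\infty\le L^{\nu_0}R^2\}.$$

Like the $\chi^2$ criterion of Xu et al. (2010), $Q$ measures lack of fit through Gehan statistics. It looks for any dependence of the residual hazard on a linear index.

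**Step 3.** Recompute the quantities of Sect. 4.1 with the pilot $\tilde\beta$. With $\iota_j$ the $j$th coordinate vector, put $d_2=\tilde\beta-\check\beta_2$, $d_3=\tilde\beta-\check\beta_3$ and

$$b_j=B\{w_j(x)\hat\lambda(t)x\}+\hat a_1\Big\{\frac1n\sum_iw_j(X_i)X_i-\iota_j\Big\},
\qquad
\Omega_j=\frac1n\sum_iw_j(X_i)X_iX_i^T .$$

The estimator is

$$\hat\beta_j=\tilde\beta_j-\hat a_1^{-1}\big(D_j-b_j^Td_2-\tfrac12\hat a_2\,d_2^T\Omega_jd_3\big). \tag{2}$$

Independent pilots are a known device for removing polynomial bias terms; see, for example, Koltchinskii and Li (2023).

**Theorem 4 (Minimax upper bound).** *The estimator (2) does not depend on $K$ or $\alpha$, and $|\hat\beta-\beta_0|_\infty\lesssim r_*$ over $\mathcal P_0$. For $\theta=L^\nu r_*$ with $\nu$ large enough, thresholding at $\theta/2$ selects the true model consistently, uniformly over $\mathcal P_0(\theta)$.*

## 5 Discussion

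Theorems 1–4 determine both exponents for every $\gamma\in(0,1)$ and $\alpha\in[0,1]$. Only Theorem 2 rests on an unproved hypothesis.

The lower bounds are worst-case statements. Their least favorable laws depend on $n$ and oscillate on a fine scale, so they leave room for better behavior at a fixed smooth law. They do show that, under (L), an efficient method can improve on the Gehan rate by a power of $n$ only by using further assumptions.

The positivity condition in (C3) is imposed on the residual scale. It excludes bounded follow-up combined with an unbounded linear predictor. The upper bounds do not cover sparse models with $p>n$, and they do not exploit smoothness beyond $\alpha=1$. The sharp logarithmic factors also remain open.

## Appendix

### A.1 Proof of Theorem 1

**The population function.** Write $\delta=\beta-\beta_0$, $X_{12}=X_1-X_2$, $z=\delta^TX_{12}$ and $G_i=G(\cdot\mid X_i)$. Given the covariates,

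$$P\{\Delta_1=1,\ e_1(\beta)\le e_2(\beta)\}=\int(fG_1)(t)\,(SG_2)(t-z)\,dt .$$

At $z=0$ this is symmetric in the two subjects. Its derivative in $z$ is $m(z)=\int(fG_1)(t+z)f_2(t)\,dt$, where $f_2=-(SG_2)'$ is the conditional density of $e_2(\beta_0)$ and $fG_2\le f_2\le2K$. Hence

$$u(\delta):=EU_G(\beta)=E\Big\{X_{12}\int_0^zm\Big\}.$$

We have $0\le m\le K$ and $|m(z)-m(0)|\le C(|z|^\alpha+|z|)$. Integration over $t\in[1,2]$ gives $m(z)\ge K^{-4}$ for $|z|\le1$. Put $A=E\{X_{12}X_{12}^Tm(0)\}$. By (C1), its eigenvalues lie in $[c,C]$, and for $|\delta|\le c$,

$$\delta^Tu(\delta)\ge c|\delta|^2,\qquad |u(\delta)-A\delta|\le C|\delta|^{1+\alpha}. \tag{3}$$

**Fluctuations.** Let $q=pL^2$ and $r=(q/n)^{1/2}$. For a unit vector $v$ and $|\delta|\le1$, apply the Hoeffding decomposition to $v^T\{U_G(\beta)-U_G(\beta_0)\}$.

The kernel vanishes unless $|e_1(\beta_0)-e_2(\beta_0)|\le|z|$. The residual densities are bounded, so its projections are bounded by $C(1+|v^TX_i|)(|\delta|+|\delta^TX_i|)$. Bernstein's inequality bounds the centered linear part by $Cr|\delta|$ with probability $1-2e^{-q}$.

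For a symmetric canonical kernel $h$ and $q\ge2$, randomization and hypercontractivity give

$$\Big\|\sum_{i\ne j}h_{ij}\Big\|_q\le Cq\,\Big\|\Big(\sum_{i\ne j}h_{ij}^2\Big)^{1/2}\Big\|_q$$

(de la Peña and Giné 1999, Theorems 3.5.3 and 3.2.2). Here $|h_{ij}|\le C(1+|v^TX_i|+|v^TX_j|)$ and $q\le n$, so the right side is at most $Cqn$. The canonical part is therefore at most $Cr^2$ with probability $1-e^{-q}$.

A unit ball contains $e^{O(pL)}$ points of $\mathcal Z$, and the sphere has a $1/2$-net of size $5^p$. Thus, with overwhelming probability,

$$|U_G(\beta)-u(\delta)-U_G(\beta_0)|\le C(r|\delta|+r^2)\qquad(\beta\in\mathcal Z,\ |\delta|\le1). \tag{4}$$

Hoeffding's representation by disjoint pairs shows that $v^TU_G(\beta_0)$ is centered and sub-Gaussian with scale $Cn^{-1/2}$. In particular, $|U_G(\beta_0)|\le Cr$ with overwhelming probability.

**Localization.** Fix a center $\beta^*$ and a radius $s\ge1/n$. Suppose that for each unit $v$, the point $\beta\in\mathcal Z$ nearest to $\beta^*+sv$ satisfies $v^TU_G(\beta)\ge cs$ and $|U_G(\beta)|\le Cs$. Then $|\hat\beta_G-\beta^*|\le2s$. Otherwise, take $v$ in the direction of $\hat\beta_G-\beta^*$. Since $|\beta-\beta^*-sv|\le n^{-2}$, we would have $U_G(\beta)^T(\hat\beta_G-\beta)>0$. By convexity, this contradicts minimality.

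By (3) and (4), the criterion holds with $\beta^*=\beta_0$ and $s$ a large multiple of $r$. This proves the first assertion, and also the second when $\alpha=0$.

For $\alpha>0$, take $\beta^*=\beta_0-A^{-1}U_G(\beta_0)$. At lattice points within $r$ of $\beta^*$, we have $U_G(\beta)=A(\beta-\beta^*)+O(r^{1+\alpha})$. The criterion then holds with $s$ a large multiple of $r^{1+\alpha}$. Finally, every coordinate of $A^{-1}U_G(\beta_0)$ is $\lesssim n^{-1/2}$. This completes the proof.

### A.2 Proofs of Theorems 2 and 3

Both theorems follow from one reduction. Let $m=p-1$, $\Gamma\ge1$ and $\varrho_1,\varrho_2\in(0,1/4]$. In the *phase problem* one observes

$$V_i\sim N(0,I_m),\qquad u_i=\varphi_i+\epsilon_i,\qquad u_i'=\varphi_i+\epsilon_i'\pmod{2\pi},\qquad i\le n.$$

The noises are independent, with densities $(1+2\varrho_1\cos\epsilon)/(2\pi)$ and $(1+2\varrho_2\cos\epsilon')/(2\pi)$. In the planted case, $\varphi_i=\zeta^TV_i$ for an independent $\zeta\sim N(0,\Gamma I_m/m)$. In the null case, the $\varphi_i$ are independent and uniform.

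**Proposition 1.** *Fix $\kappa'>0$, and put $\sigma=n^{-\kappa'}$ and $h=\sigma\{m/(10\Gamma n)\}^{1/2}$. Suppose that $\varrho_1\le h^\alpha$ and $0<\theta\le h\varrho_1\varrho_2L^{-4}$. There is a randomized polynomial-time map from the phase problem to censored samples with the following property. Up to $o(1)$ in total variation, its output is a mixture of $n$-samples from laws in $\mathcal P_\alpha(\theta)$. These laws have $\beta_{01}=\theta$ in the planted case and $\beta_{01}=0$ in the null case.*

*Proof.* The covariates will be $(x,V)$, with $x$ an independent random sign. Write $b$ for the coefficient vector of $V$, and $\mu=b^TV$.

**Step 1: a law with two phases.** Let

$$S_0(t)=\exp(-e^t),\quad f_0=-S_0',\qquad G_0(t)=(1+e^{t/L})^{-1},\quad g_0=-G_0'.$$

Let $\psi$ be a smooth cutoff with values in $[0,1]$. It equals one on $I=[-3L,\log(3L)]$ and vanishes at distance one or more from $I$, and each of its derivatives is bounded uniformly in $n$. Put

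$$\vartheta_x=e^{\theta x}-1,\qquad c_x=\frac{2L\vartheta_x}{h\varrho_1\varrho_2},$$

so that $|c_x|\le4L^{-3}$. Define

$$S(t,v)=S_0+hL^{-1}\psi f_0\cos v,\qquad G(t,v)=G_0+hc_x\psi G_0\sin v .$$

Applying $-(\partial_t+h^{-1}\partial_v)$ to these functions gives

$$f(t,v)=f_0+L^{-1}\{\psi f_0\sin v-h(\psi f_0)'\cos v\},$$

$$g(t,v)=g_0-c_x\{\psi G_0\cos v+h(\psi G_0)'\sin v\}.$$

On the support of $\psi$ we have $e^t\le3eL$ and $g_0\ge G_0/(56L)$. Hence $S/S_0$, $G/G_0$, $f/f_0$ and $g/g_0$ all tend to one uniformly.

For a logarithmic observed time $y$, set

$$t=y-\mu-\theta x,\qquad v=(y-\theta x)/h-u,\qquad v'=(y-\theta x)/h-u' .$$

The formulas

$$q(y,1)=f(t,v)G(t,v'),\qquad q(y,0)=S(t,v)g(t,v')$$

define a probability density $q=q(\cdot\mid\mu,x,u,u')$ for $(\log\tilde T,\Delta)$.

Suppose first that the common phase is $\varphi=\mu/h$. Then $v=t/h-\epsilon$ and $v'=t/h-\epsilon'$. Averaging over the two independent noises gives an accelerated failure time model with coefficients $(\theta,b)$ and conditionally independent censoring. Its residual survival functions are

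$$S_0+\varrho_1hL^{-1}\psi f_0\cos(t/h)\qquad\text{and}\qquad G_0+\varrho_2hc_x\psi G_0\sin(t/h).$$

The perturbation of $f_0$ has uniform norm $O(\varrho_1/L)$ and Lipschitz constant $O\{\varrho_1/(hL)\}$. Its Hölder norm of order $\alpha$ is therefore $O(1/L)$. Conditions (C1)–(C3) hold.

Suppose next that the common phase is uniform. Then $\sin v$, $\cos v$, $\sin v'$ and $\cos v\sin v'$ have mean zero, while $E\sin v\sin v'=\varrho_1\varrho_2/2$. After averaging, the probability of being at risk is $S_0G_0$, and the subdensity of failure is $f_0G_0(1+\vartheta_x\psi^2)$. This is the law generated by independent failure and censoring times with hazards

$$e^t(1+\vartheta_x\psi^2)\qquad\text{and}\qquad g_0/G_0-\vartheta_x\psi^2e^t .$$

The second hazard lies in $[0,2/L]$, since $|\vartheta_x|\le L^{-4}$.

On $I$, the first hazard equals $e^{t+\theta x}=e^{y-\mu}$. This is the hazard of the Weibull regression with coefficients $(0,b)$. Under either failure hazard, the failure residual falls outside $I$ with probability $O(n^{-2})$. The averaged law is thus within $O(n^{-2})$ of that Weibull regression with the displayed censoring hazard. The latter model also satisfies (C1)–(C3).

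**Step 2: generating the linear predictor.** Let $\mathbf V$ be the matrix with rows $V_i^T$, and let $\tau=\sigma/\sqrt n$. Consider the auxiliary model

$$b\sim N(\mathbf 1,\tau^2I_m),\qquad \mathbf y\mid\mathbf V,b\sim N(\mathbf Vb,\sigma^2I_n).$$

The posterior of $b$ is $N(\bar b,\Sigma)$ with $\Sigma=(\tau^{-2}I+\sigma^{-2}\mathbf V^T\mathbf V)^{-1}$. With overwhelming probability $\|\mathbf V\|^2\le9n$, and then

$$\Sigma\succeq(\tau^2/10)I=(h^2\Gamma/m)I .$$

The reduction draws $\mathbf y$ from its marginal law given $\mathbf V$. It then draws $\xi\sim N\{\bar b,\Sigma-(\tau^2/10)I\}$ and adds $\xi^TV_i/h$ to both $u_i$ and $u_i'$.

For the analysis, define $b=\xi+h\zeta$, using an independent dummy $\zeta$ in the null case. Then $(\mathbf V,b,\mathbf y)$ has the law of the auxiliary model. The common phases are now $\mu_i/h$ in the planted case, and they remain independent and uniform in the null case. Given $(\mathbf V,b)$, the vector $\mathbf y$ is independent of all the $u_i,u_i'$. With overwhelming probability, every entry of $b$ exceeds $1/2$.

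**Step 3: sampling without knowing $\mu_i$.** Differentiation of $q$ in $\mu$ acts only on $t$, and not on $v$ or $v'$. The bounds in Step 1 give

$$|\partial_\mu^kq|\le C(k)(1+e^t)^{k+1}q,$$

and every moment of $e^t$ under $q$ is bounded uniformly in $n$. Choose a fixed $J$ with $\sigma^{2J}\le n^{-2}$, and put

$$q_s=\sum_{k<J}\frac{(-s/2)^k}{k!}\,\partial_\mu^{2k}q .$$

Let $P_s$ denote convolution in $\mu$ with $N(0,s)$. The sum telescopes on differentiation:

$$\frac d{ds}P_sq_s=\frac{(-s/2)^{J-1}}{2(J-1)!}\,P_s\partial_\mu^{2J}q .$$

Hence $\|P_{\sigma^2}q_{\sigma^2}-q\|_1=O(n^{-2})$.

The function $q_{\sigma^2}$ integrates to one. Clipping it to $[0,2q]$ changes it in $L_1$ by at most

$$\int|q_{\sigma^2}/q-1|^Jq=O(n^{-2}).$$

The reduction samples from the normalized clipped density, evaluated with $\mathbf y_i$ in place of $\mu$. This can be done by rejection from the unperturbed law, with acceptance probability bounded below.

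Since $\mathbf y_i\sim N(\mu_i,\sigma^2)$, the resulting observation is within $O(n^{-2})$ of $q(\cdot\mid\mu_i,x_i,u_i,u_i')$. Summing the errors over $i$ and applying Step 1 completes the proof.

Step 2 adapts the Gaussian decomposition used by Brakerski and Döttling (2020). Reductions through signed kernels, as in Step 3, are developed by Lou et al. (2024). Correlated perturbations of two nuisance functions appear in the lower bounds of Robins et al. (2009).

**Common part of the two proofs.** It suffices to exhibit two indistinguishable mixtures of laws in $\mathcal P_\alpha(\theta)$, one with $\beta_{01}=0$ and one with $\beta_{01}=\theta$. Indeed, if (1) failed along a subsequence, the test $|\hat\beta_1|\ge\theta/2$ or the test $1\in\hat{\mathcal S}$ would distinguish them.

If $n^{-1/2}$ is the larger term of the rate, use two uncensored Weibull regressions that differ only in $\beta_{01}$. Their Kullback–Leibler divergence is $O(n\theta^2)=o(1)$. In the remaining case, we use Proposition 1 with $\kappa'=\min(\kappa,\gamma)/8$.

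**Proof of Theorem 2.** Take

$$d=\lceil n^{2\kappa'}\rceil,\qquad\Gamma=72d,\qquad\varrho_1=h^\alpha/4,\qquad\varrho_2=1/4 .$$

Then $h\asymp n^{-2\kappa'}(p/n)^{1/2}$, and $\theta$ satisfies the condition of Proposition 1. Choose a fixed $k$ with $d^k\ge n^2$, and take $n$ pairs from the problem in (L). We convert them into the phase problem.

Draw $\ell^2$ with the law of $(\Gamma/m)\chi^2_m$. With overwhelming probability $\ell^2\ge36d$. Append $m-d$ independent standard normal coordinates to each $a_i$, and add $(\ell^2-36d)^{1/2}a_{i,d+1}$ to $z_i$. In the planted case, the secret vector now has length $\ell$.

Apply one Haar-distributed rotation to all the extended vectors, and call the results $V_i$. Up to $o(1)$ in total variation, the rotated secret is $N(0,\Gamma I_m/m)$ and independent of the $V_i$. Finally, add the noises $\epsilon_i$ and $\epsilon_i'$ to two copies of $z_i$.

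The noise densities are Lipschitz, so removing the original errors $\zeta_i$ changes the joint law by $O(nd^{-k})=o(1)$. In the null case the phases remain uniform. A polynomial-time test between the two mixtures of Proposition 1 would therefore contradict (L). This completes the proof.

**Proof of Theorem 3.** Take $\alpha=1$, $\Gamma=L^2$ and $\varrho_1=\varrho_2=h$. Then $h^3L^{-4}\ge cn^{-3\kappa'}L^{-7}(p/n)^{3/2}\ge\theta$. It remains to show that the two cases of the phase problem are close in total variation.

Let $p_\varphi$ be the density of $(u,u')$ given $\varphi$, and let $\bar p$ be its average over a uniform $\varphi$. Then $\bar p\ge c$ and $|p_\varphi-\bar p|\le Ch$. By translation invariance,

$$\int\frac{(p_\varphi-\bar p)(p_{\varphi'}-\bar p)}{\bar p}$$

is a function of $\varphi-\varphi'$. It is a trigonometric polynomial of degree at most two, with no constant term and with coefficients $O(h^2)$.

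Let $\zeta'$ be an independent copy of $\zeta$. Integrating over the Gaussian $V_i$, the $\chi^2$ divergence of the planted law from the null law satisfies

$$1+\chi^2\le E\big\{1+Ch^2e^{-|\zeta-\zeta'|^2/2}\big\}^n\le\big(1+Ce^{-L^2/2}\big)^n+e^{-cm+Cnh^2}.$$

Here we used $P(|\zeta-\zeta'|^2<\Gamma)\le e^{-cm}$. Since $nh^2=o(m)$, the divergence tends to zero. This completes the proof.

### A.3 Proof of Theorem 4

We repeatedly use the inequalities $n^{-1/2}\le R^2$ and $p+\sqrt n\le2nR^2$.

In this subsection $\lambda(t)=\chi_0(t-3)f(t)/S(t)$ and $\Lambda(t)=\int_{-\infty}^t\lambda$. These are the true hazard and cumulative hazard on $(-\infty,3]$. Since $\lambda\le Kf$, the function $\lambda$ is bounded and integrable. Its mass below $-L^2+2$ is smaller than any power of $1/n$.

**Preliminaries.** Condition on a pilot $\tilde\beta$ for which $\delta=\tilde\beta-\beta_0$ satisfies $|\delta|\lesssim R$. Write $Z=\delta^TX$. Sub-Gaussian and covariance concentration give

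$$\max_i|Z_i|\lesssim R,\qquad\max_{i,j}|w_j(X_i)|\lesssim1,\qquad\Big\|\frac1n\sum_iw(X_i)X_i^T-I\Big\|\lesssim R. \tag{5}$$

They also give $\|n^{-1}\sum w(X_i)w(X_i)^T\|\lesssim1$ and $\|\Omega_j\|\lesssim1$. The sample mean $\bar w$ satisfies $|\bar w|\lesssim R$ and $\bar w_j\lesssim n^{-1/2}$.

The population counterpart $\Lambda^\dagger$ of $\hat\Lambda$ has, for $t\le2$, the derivative

$$\lambda^\dagger(t)=\frac{E\{f(t+Z)G(t+Z\mid X)\}}{E\{S(t+Z)G(t+Z\mid X)\}}=E\{\pi(t,X)\lambda(t+Z)\}+O(|\delta|). \tag{6}$$

Here $\pi(t,x)=G(t\mid x)/EG(t\mid X)$ is bounded, Lipschitz in $t$, and of mean one. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts give

$$\sup_{t\le2}|\hat\Lambda-\Lambda^\dagger|\lesssim n^{-1/2}. \tag{7}$$

Integrate (6) by parts and use $|\Lambda(t+Z)-\Lambda(t)|\le C|Z|$. This yields $\sup_W|\hat\Lambda-\Lambda|\lesssim R$.

Define

$$\bar\Lambda(z)=\int\chi(t)\lambda(t+z)\,dt=-\int\chi'(t-z)\Lambda(t)\,dt .$$

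Its first three derivatives are bounded. With $a_1=\bar\Lambda'(0)$ and $a_2=\bar\Lambda''(0)$, we have

$$a_1\ge\frac1{2K},\qquad\hat a_1-a_1\lesssim R,\qquad\hat a_2-a_2\lesssim R,\qquad\bar\Lambda(0)-\int\chi\,d\hat\Lambda\lesssim R .$$

Let $\mathcal H$ consist of the $L^4$-Lipschitz functions that are bounded by $L$ and vanish outside $W$. For $H_i\in\mathcal H$, put $\xi_i(\phi)=\int(H_iY_i-\chi)\,d\phi(\cdot,X_i)$. With $e_i=e_i(\tilde\beta)$, integration by parts gives

$$\xi_i(\phi)=H_i(e_i)\phi(e_i,X_i)-\int_W(H_i'Y_i-\chi')\,\phi(t,X_i)\,dt .$$

Therefore

$$|\xi_i(\phi)|\le L^7\sup_W|\phi(\cdot,X_i)|. \tag{8}$$

The residual has conditional density at most $2K$. Hence the second moment of $\xi_i(\phi)$, given $X_i$ and $H_i$, is at most

$$v_i(\phi):=L^{11}\int_W\phi(t,X_i)^2\,dt .$$

**Proposition 2 (Balancing).** *Let $\mathcal F$ be a finite family of functions $\phi(t,x)$, right-continuous and of bounded variation in $t$, with positive weights $p_\phi$ that sum to one. One can choose $H_i\in\mathcal H$ from $X_i$ and the preceding subjects, without knowing $f$ or $G$, so that the following holds. Given covariates with $\max_i|Z_i|\le1$, with probability at least $1-e^{-L^2}$,*

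$$n|B(\phi)|\le L^2+\log(2/p_\phi)+\sum_i\{\xi_i(\phi)^2+v_i(\phi)\}\qquad\text{for all }\phi\in\mathcal F .$$

*Proof.* Add the negative of each function to $\mathcal F$ and halve the weights. Set

$$\mathcal E_i(\phi)=\prod_{l\le i}\exp\{\xi_l(\phi)-\xi_l(\phi)^2/6-v_l(\phi)/3\},\qquad\Psi_i=\sum_\phi p_\phi\mathcal E_i(\phi).$$

The inequality $e^{x-x^2/6}\le1+x+x^2/3$ holds for all real $x$ (Delyon 2009). Indeed, the difference of the logarithms has derivative $x^3/\{9(1+x+x^2/3)\}$. It follows that

$$E(\Psi_i\mid\text{past},X_i)\le\Psi_{i-1}+\int(H_iy_i-\chi)\,d\bar\phi_i,$$

where

$$y_i(t)=S(t+Z_i)G(t+Z_i\mid X_i),\qquad\bar\phi_i=\sum_\phi p_\phi\mathcal E_{i-1}(\phi)e^{-v_i(\phi)/3}\phi(\cdot,X_i).$$

The function $\bar\phi_i$ is known before $H_i$ is chosen. The unknown $y_i$ belongs to the set $\mathcal Y$ of $L$-Lipschitz functions from $W$ to $[1/L,1]$.

Both $\mathcal H$ and $\mathcal Y$ are convex and compact in the uniform norm. The payoff $\int(Hy-\chi)\,d\bar\phi_i$ is continuous, and affine in each argument. For every $y\in\mathcal Y$, the function $H=\chi/y$ lies in $\mathcal H$ and makes the payoff zero. By the minimax theorem (Sion 1958), a single $H\in\mathcal H$ makes the payoff nonpositive for all $y\in\mathcal Y$.

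Let $H_i$ be the unique such function of least $L_2$ norm, which is a measurable choice. Then $\Psi_i$ is a supermartingale with $\Psi_0=1$. Markov's inequality for $\Psi_n$ completes the proof.

We apply Proposition 2 to three families. Each receives total weight $1/3$, spread evenly over its members:

$$\begin{aligned}
\mathcal F_1&:\quad n^{-1/2}w_j(x)1\{t\ge s\}\quad\text{and}\quad n^{-1/2}w_j(x)\hat\lambda(t)x_l,\\
\mathcal F_2&:\quad v^Tw(x)\{g_1(t+u^Tx)-\hat\Lambda(t)\},\\
\mathcal F_3&:\quad R^{-1}w_j(x)\{g_1(t+u^Tx)-g_2(t)-\hat\lambda(t)u^Tx\}.
\end{aligned}$$

The indices range as follows:

- $j,l\le p$ and $s\in W\cap n^{-1}\mathbb Z$;
- $v$ belongs to a $1/2$-net of the unit sphere, and $u\in\mathcal Z$ has $|u|\le1$;
- $g_1,g_2$ belong to a uniform $n^{-1/2}$-net of the $L$-Lipschitz maps from $[-L^2-1,2]$ to $[0,L]$, extended as constants outside that interval.

Then $\log|\mathcal F_1|=O(L)$, and $\log|\mathcal F_2|$ and $\log|\mathcal F_3|$ are $\lesssim p+\sqrt n\lesssim nR^2$.

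Adding and subtracting the compensator gives the basic decomposition

$$D=M+B\big[w(x)\{\Lambda(t+\delta^Tx)-\hat\Lambda(t)\}\big]+\frac1n\sum_iw(X_i)\Big\{\bar\Lambda(Z_i)-\int\chi\,d\hat\Lambda\Big\}, \tag{9}$$

where

$$M=\frac1n\sum_iw(X_i)\int H_i\{dN_i-Y_i\lambda(t+Z_i)\,dt\}.$$

Given the covariates, the integrals in $M$ are martingale differences in $i$, bounded by $CL$. Azuma's inequality gives $a^TM\lesssim|a|n^{-1/2}$ for every fixed $a$. Applying this to the coordinates gives $|M|\lesssim R$.

**Proposition 3.** *The estimator of Step 1 satisfies $|\check\beta-\beta_0|\lesssim R$. It also satisfies $a^T(\check\beta-\beta_0)\lesssim|a|R^2$ for every vector $a$ independent of it.*

*Proof.* Theorem 1 gives $|\delta|\lesssim R$. On $W$, and at the sample covariates, the function $\Lambda(t+\delta^Tx)-\hat\Lambda(t)$ is $\lesssim R$. It is approximated to within $\lesssim n^{-1/2}$ by a function $g_1(t+u^Tx)-\hat\Lambda(t)$ used in $\mathcal F_2$.

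For the corresponding members of $\mathcal F_2$, (8) gives $\sum_i(\xi_i^2+v_i)\lesssim nR^2$, uniformly in $v$. Proposition 2 and (8) then bound the norm of the second term in (9) by $\lesssim R^2$.

By (5) and a Taylor expansion, the third term in (9) equals $a_1\delta$ plus a vector of norm $\lesssim R^2$. Since $\hat a_1-a_1\lesssim R$, we obtain

$$|\check\beta-\beta_0+M/\hat a_1|\lesssim R^2 .$$

The bounds on $M$ complete the proof.

The next result supplies the smoothness that $\mathcal P_0$ does not assume. Roughly, either $\lambda$ is smooth on the scale of the pilot error, or its roughness allows Step 2 to reduce that error.

**Proposition 4.** *For the pilot $\tilde\beta$ of Step 2, $|\delta|\lesssim R$ and $|\delta|_\infty\lesssim R^2$. Let $\Lambda^\circ(t)=E\Lambda(t+Z)$ and*

$$\phi^*(t,x)=\Lambda(t+\delta^Tx)-\Lambda^\circ(t)-\hat\lambda(t)\delta^Tx .$$

*Then $\sup|\hat\lambda|\lesssim1$ and $E\int_W\phi^*(t,X)^2\,dt\lesssim R^4$, where the expectations are over a new covariate $X$.*

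*Proof.* Let $\beta^\circ$ be the point of $\mathcal Z$ nearest to $\beta_0$. By Proposition 3, it is a candidate with overwhelming probability. The bounds on $\delta$ follow, and $|\delta|\le2L^{\nu_0}R$.

Put $F=k_\eta*\lambda$ and

$$F_{12}=F(\cdot+Z_1)-F(\cdot+Z_2),\qquad\omega^2=E\|F_{12}\|_2^2 .$$

We first show that $\omega\lesssim R$.

**The criterion.** The functions defining $\mathcal G$ satisfy $|g^{(k)}|\le L\sqrt{k!}\,\eta^{-k}$. They are negligible outside $[-L^2-1,5]$. Approximation by Taylor polynomials of degree $\lceil L\rceil$ on cells of length $\eta$ gives

$$\log|\mathcal G|\lesssim1/\eta\le nR^2 .$$

Both $\Xi$ and $\Pi$ are bounded by powers of $L$, and $E\Xi^2\le KE\Pi$. Apply Bernstein's inequality with a union bound over the candidates, $g$ and $v$. With overwhelming probability, every average of $\Xi-\Pi/L$ differs from its mean by at most

$$E\Pi/(2L)+L^\nu R^2 . \tag{10}$$

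For a candidate $\beta$, temporarily write $Z_i=(\beta-\beta_0)^TX_i$. Symmetrizing in the pair gives $E\Xi=\tfrac12E\langle g_v,J\rangle$, where

$$J(t)=\chi_0(t-3)G_1(t+Z_1)G_2(t+Z_2)\{f(t+Z_1)S(t+Z_2)-f(t+Z_2)S(t+Z_1)\}.$$

Let $\varpi(t)=(S^2G_1G_2)(t\wedge4)$. This function is Lipschitz and takes values in $[K^{-4},1]$. The Lipschitz properties of $\chi_0$, $S$ and $G_i$ give

$$J(t)=\varpi(t)\{\lambda(t+Z_1)-\lambda(t+Z_2)\}+J_1(t), \tag{11}$$

where $|J_1(t)|\le C(|Z_1|+|Z_2|)\{f(t+Z_1)+f(t+Z_2)\}$.

At $\beta^\circ$, transfer the shifts in (11) to the function $\varpi g_v$, whose Lipschitz constant is at most $CL/\eta$. This gives $|E\Xi|\le CLn^{-2}/\eta$ for all $g$ and $v$. By (10),

$$Q(\tilde\beta)\le Q(\beta^\circ)\le L^{\nu+1}R^2 .$$

At $\tilde\beta$, take $v=\tilde\beta-\beta^\circ$ and let $g\in\mathcal G$ approximate $k_\eta*F$. Replacing $g$ by $k_\eta*F$ and $v$ by $\delta$ changes $E\Xi$ and $E\Pi$ by $o(R^2)$. Therefore

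$$E\Pi\le\omega^2+R^2,\qquad E\Xi\ge\tfrac12E\langle F_{12},k_\eta*J\rangle-R^2 .$$

Commuting the convolution with the Lipschitz function $\varpi$ in (11) gives

$$\|k_\eta*J-\varpi F_{12}\|_2\le C(|Z_1|+|Z_2|+\eta).$$

Hence $E\Xi\ge c\omega^2-C\omega(|\delta|+\eta)-R^2$. Combining this with (10) and the bound on $Q(\tilde\beta)$ proves that $\omega\lesssim R$.

**Linearization.** Let $\ell=k_\rho*F$. For frequencies $|s|\le c/|\delta|$, condition (C1) gives

$$E|1-e^{\mathrm is(Z_1-Z_2)}|^2\ge cs^2|\delta|^2 .$$

For larger frequencies, $|s||\delta|e^{-\rho^2s^2/2}\le n^{-10}$, because $\rho\ge L^2|\delta|/2$. Plancherel's identity now yields

$$|\delta|\,\|\ell'\|_2\le C\omega+Cn^{-10}\lesssim R . \tag{12}$$

Decompose

$$\Lambda=(\Lambda-k_\eta*\Lambda)+(k_\eta*\Lambda-k_\rho*k_\eta*\Lambda)+k_\rho*k_\eta*\Lambda .$$

The first term is uniformly $O(\eta)$.

The second term is the convolution of $F$ with $1\{t\ge0\}-\int_{-\infty}^tk_\rho$, a kernel of $L_1$ norm $O(\rho)$. Evaluated at $t+Z$, it therefore differs from its mean over $Z$ by at most $C\rho\omega$ in $L_2(dt\times P)$.

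The third term has derivative $\ell$. Its first-order Taylor remainder at $t+Z$ has $L_2(dt)$ norm at most $Z^2\|\ell'\|_2$. Using $EZ=0$ and (12), we conclude that

$$E\int_W\{\Lambda(t+Z)-\Lambda^\circ(t)-\ell(t)Z\}^2\,dt\lesssim R^4 . \tag{13}$$

**Estimation of $\ell$.** By (7), $\hat\lambda$ differs uniformly from $k_\rho*d\Lambda^\dagger$ by $\lesssim n^{-1/2}/\rho\le R$. In particular, $\sup|\hat\lambda|\lesssim1$.

Also $\|\ell-k_\rho*\lambda\|_\infty\le C\eta/\rho\le CR$. Use (6) and commute $k_\rho$ with the Lipschitz function $\pi$. This gives

$$\sup_W\big|\hat\lambda(t)-E\{\pi(t,X)\ell(t+Z)\}\big|\lesssim R .$$

Since $\pi$ is bounded and has mean one, (12) implies $\|\hat\lambda-\ell\|_{L_2(W)}\lesssim R$. Together with (13), this completes the proof.

**Completion of the proof.** Apply (9) in Step 3, and write

$$\Lambda(t+\delta^Tx)-\hat\Lambda(t)=\{\Lambda^\circ(t)-\hat\Lambda(t)\}+\hat\lambda(t)\delta^Tx+\phi^*(t,x).$$

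For the family $\mathcal F_1$, we have $\sum_i(\xi_i^2+v_i)\lesssim1$. Proposition 2 therefore gives

$$B[w_j1\{t\ge s\}]\lesssim n^{-1/2},\qquad B(w_j\hat\lambda x_l)\lesssim n^{-1/2}.$$

The second bound and (5) imply $|b_j|\lesssim R$. By (7), both $\Lambda^\circ$ and $\hat\Lambda$ are within $\lesssim n^{-1/2}$ of bounded monotone step functions on the grid. The first bound and (8) then give $B\{w_j(\Lambda^\circ-\hat\Lambda)\}\lesssim n^{-1/2}$.

Next, choose $\phi$ with $\phi/R\in\mathcal F_3$ that approximates $w_j\phi^*$ to within $\lesssim n^{-1/2}$ on $W$ for typical covariates. Here typical means that $|Z_i|\lesssim R$, $|w_j(X_i)|\lesssim1$ and $|X_i|\le n$. All the sample covariates are typical with overwhelming probability. The choice of $\phi$ does not depend on the part of the sample used for balancing.

Restricted to typical covariates, the nonnegative variables $\xi_i(\phi)^2+v_i(\phi)$ are $\lesssim R^2$. By Proposition 4, their means given the preceding subjects are $\lesssim R^4$. The Chernoff bound for bounded nonnegative adapted variables shows that their sum is $\lesssim nR^4+R^2\lesssim nR^4$.

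Proposition 2, applied to $\phi/R$, now gives $n|B(\phi)|/R\lesssim nR^2$. Thus

$$B(w_j\phi^*)\lesssim R^3+n^{-1/2}.$$

Expand $\bar\Lambda$ to second order in the last term of (9). The constant term contributes $\lesssim n^{-1/2}$, and the remainder contributes $\lesssim R^3$. Replacing $a_1$ by $\hat a_1$ in the part that enters $b_j$, and $a_2$ by $\hat a_2$, also costs $\lesssim R^3$. Collecting terms,

$$D_j-a_1\delta_j-b_j^T\delta-\tfrac12\hat a_2\,\delta^T\Omega_j\delta\lesssim n^{-1/2}+R^3 . \tag{14}$$

Write $\delta^{(k)}=\check\beta_k-\beta_0$, so that $d_k=\delta-\delta^{(k)}$ for $k=2,3$. Then

$$b_j^T(\delta-d_2)=b_j^T\delta^{(2)},$$

$$\delta^T\Omega_j\delta-d_2^T\Omega_jd_3=(\Omega_j\delta)^T\delta^{(3)}+(\Omega_jd_3)^T\delta^{(2)} .$$

In each of these three inner products, the first vector has norm $\lesssim R$ and is independent of the second. By Proposition 3, each product is $\lesssim R^3$.

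Substitution of (14) in (2) gives

$$\hat\beta_j-\beta_{0j}-(1-a_1/\hat a_1)\delta_j\lesssim n^{-1/2}+R^3 .$$

Finally, $1-a_1/\hat a_1\lesssim R$ and $\delta_j\lesssim R^2$, while $n^{-1/2}+R^3\le2r_*$. A union bound over $j$ proves the estimation bound. The selection statement follows by thresholding. This completes the proof.

## References

Blackwell D. An analog of the minimax theorem for vector payoffs. Pac J Math. 1956; 6:1–8.

Brakerski Z, Döttling N. Hardness of LWE on general entropic distributions. Proc EUROCRYPT. 2020.

Bruna J, Regev O, Song MJ, Tang Y. Continuous LWE. Proc 53rd ACM Symposium on Theory of Computing. 2021.

Cai T, Huang J, Tian L. Regularized estimation for the accelerated failure time model. Biometrics. 2009; 65:394–404.

de la Peña VH, Giné E. Decoupling: From Dependence to Independence. Springer; New York: 1999.

Delyon B. Exponential inequalities for sums of weakly dependent variables. Electron J Probab. 2009; 14:752–779.

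Fan Y, Han F, Li W, Zhou XH. On rank estimators in increasing dimensions. J Econom. 2020; 214:379–412.

Fygenson M, Ritov Y. Monotone estimating equations for censored data. Ann Stat. 1994; 22:732–746.

Gupte A, Vafa N, Vaikuntanathan V. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. Proc 63rd IEEE Symposium on Foundations of Computer Science. 2022.

He X, Shao QM. On parameters of increasing dimensions. J Multivar Anal. 2000; 73:120–135.

Hirshberg DA, Wager S. Augmented minimax linear estimation. Ann Stat. 2021; 49:3206–3227.

Jin Z, Lin DY, Wei LJ, Ying Z. Rank-based inference for the accelerated failure time model. Biometrika. 2003; 90:341–353.

Johnson BA. Variable selection in semiparametric linear regression with censored data. J R Stat Soc B. 2008; 70:351–370.

Koltchinskii V, Li M. Functional estimation in high-dimensional and infinite-dimensional models. Preprint. 2023.

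Lin L, Su F, Mou W, Ding P, Wainwright MJ. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. 2024. arXiv:2411.02909.

Lou M, Bresler G, Pananjady A. Computationally efficient reductions between some statistical models. Preprint. 2024.

Okuno T, Zheng S, Chau B, Li G, Zhou JJ, Zhou H. Debiased machine learning for partially linear accelerated failure time models. 2026. arXiv:2608.07841.

Portnoy S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann Stat. 1988; 16:356–366.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electron J Stat. 2009; 3:1305–1321.

Seon S, Bandyopadhyay D, Park S, Kim D, Choi T. Censored broken adaptive ridge rank regression via induced smoothing. 2026. arXiv:2606.31094.

Sion M. On general minimax theorems. Pac J Math. 1958; 8:171–176.

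Song MJ, Zadik I, Bruna J. On the cryptographic hardness of learning single periodic neurons. Adv Neural Inf Process Syst. 2021; 34.

Tsiatis AA. A nonidentifiability aspect of the problem of competing risks. Proc Natl Acad Sci USA. 1975; 72:20–22.

Tsiatis AA. Estimating regression parameters using linear rank tests for censored data. Ann Stat. 1990; 18:354–372.

Verchand KA, Pensia A, Haque S, Kuditipudi R. High-dimensional estimation with missing data: statistical and computational limits. 2026. arXiv:2603.16712.

Xu J, Leng C, Ying Z. Rank-based variable selection with censored data. Stat Comput. 2010; 20:165–176.

Ying Z. A large sample study of rank estimation for censored regression data. Ann Stat. 1993; 21:76–99.
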